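# A Standard Interference Function for Separable Utilities Concave in Log-SINR: Tuning-Free Power Control by Network Duality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Power control for fixed or egalitarian signal-to-interference-plus-noise ratio (SINR) targets is solved by fixed-point iterations that need no tuning. We extend this theory to every sum of increasing utilities that are concave in log-SINR, smooth or not. When power is linearly priced, the optimum is the fixed point of a standard interference function of the primal powers and the reciprocals of the dual network powers. The iteration has no step size and converges totally asynchronously. Its largest relative error contracts by $1-1/\kappa$ per synchronous round, where $\kappa$ bounds the optimal ratio of interference temperature to noise in both networks. For a given $\kappa$, this factor is independent of the utilities and the number of users, and no local algorithm has a better worst-case factor. Asynchronous variants handle one weighted power budget, or individual power limits when the relative risk aversion lies in $[1,3]$. For arbitrary power and interference temperature constraints, we give a tuning-free two time-scale algorithm that always converges. For twice continuously differentiable utilities and almost all constraint levels, it reaches accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ rounds, with an instance-dependent constant.**

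***Index Terms*—Network utility maximization, network duality, standard interference functions, asynchronous algorithms, cognitive radio networks.**

## I. Introduction

Wireless links that share a spectrum must adapt their powers from local measurements, without a common clock and with little knowledge of the network. For fixed SINR targets, the Foschini-Miljanic algorithm [1] does this. Yates [2] traced its success to three properties of the update, namely positivity, monotonicity and scalability, which define a *standard interference function*. Nonlinear Perron-Frobenius theory extends the method to max-min fairness [3], [4], and convergence rates are studied in [5], [6].

Utility maximization is harder, because the SINR targets are themselves unknown. Zheng and Tan [7] ask for algorithms that are decentralized, fast and preferably free of tuning, so that they can follow the arrivals and departures of secondary users. They obtain a tuning-free, geometrically convergent algorithm for egalitarian fairness. For general utilities concave in log-SINR, they use a dual network with reversed links to compute subgradients, and a step size is again required.

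Several works address parts of this problem. The gradient methods in [8], the adjoint network method in [9] and the load-spillage method in [10] cover broad classes of utilities with step sizes. Related iterations appear in [11], [12], and the authors in [13] give conditions under which a prescribed interference fixed point optimizes an objective. The sequential pricing in [14] and the fractional programming in [15] need no step size, and guarantee monotone improvement. The authors in [16] use a standard interference function for the weighted sum of log-SINRs.

The closest work is the asynchronous distributed pricing of Huang, Berry and Honig [17]. They order powers and interference prices in opposite directions, and use supermodularity to prove convergence under individual power limits when the relative risk aversion lies in $[1,2]$. Among the $\alpha$-fair utilities, this covers $1\le\alpha\le2$. Beyond that range, the objective need not be supermodular in the log-powers.

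We borrow the opposite ordering from [17], and show that the upper limit on risk aversion disappears when the dual network is run as a power-controlled network in its own right. Each user chooses the SINR target at which its marginal utility equals the *product* of its primal and dual interference temperatures. Both networks then take one Foschini-Miljanic step toward that target.

Our contributions, all for separable increasing utilities concave in log-SINR, are as follows.

- With positive linear prices on power, this update is a standard interference function whose fixed point is the global optimum. Concavity in log-SINR is exactly the condition that makes it monotone.
- The nonlinear iteration is dominated globally by a linear one. This gives a geometric rate set by the interference temperatures alone, and the rate is optimal among local algorithms. It also shows that optimal powers respond monotonically to noise and prices, and depend exponentially weakly on distant users.
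- The method remains asynchronous and tuning-free under one weighted budget. The same holds under individual power limits for risk aversion up to 3, and this threshold is sharp for our update.
- For the full constraint set of [7], a tuning-free outer loop converges. For smooth utilities and almost all constraint levels, it needs $O(\log^2(1/\epsilon))$ rounds in total.

To our knowledge, no step-size-free asynchronous method was known for this whole class of utilities, and no geometric rate uniform over it.

Section II gives the system model, and Section III the fixed-point characterization. Section IV contains the algorithms and lower bounds, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

Vectors and matrices are in boldface. Inequalities, quotients, logarithms and exponentials of vectors are taken entrywise, and $\circ$ is the entrywise product.

## II. System Model

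There are $L$ users, and $G_{lj}$ is the gain from transmitter $j$ to receiver $l$. Let $F_{lj}=G_{lj}/G_{ll}$ for $j\ne l$ and $F_{ll}=0$. Let $n_l>0$ be the noise power divided by $G_{ll}$. We assume that $\mathbf F$ has no zero column, which is weaker than the irreducibility assumed in [7]. For powers $\mathbf p>\mathbf 0$, the interference temperature and the SINR are

$$\mathbf q=\mathbf F\mathbf p+\mathbf n,\qquad \mathsf{SINR}(\mathbf p)=\mathbf p/\mathbf q. \tag{1}$$

The dual network has reversed links, powers $\mathbf s>\mathbf 0$ and noise $\mathbf c\ge\mathbf 0$. Its interference temperature is

$$\mathbf r=\mathbf F^\top\mathbf s+\mathbf c>\mathbf 0, \tag{2}$$

and its SINR is $\mathbf s/\mathbf r$. On reciprocal channels, transmitter $j$ measures $(\mathbf F^\top\mathbf s)_j$ as interference when each receiver $l$ sends a pilot of power $s_l/G_{ll}$. A *round* consists of one measurement of $\mathbf q$ and one of $\mathbf r$. The two ends of a link share their measurements.

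*Assumption 1:* The utility is $U(\boldsymbol\gamma)=\sum_lU_l(\gamma_l)$, where each $u_l(y)=U_l(e^y)$ is finite, concave and strictly increasing on $\mathbb R$.

For twice differentiable $U_l$, concavity of $u_l$ means that the *relative risk aversion* $\rho_l(\gamma)=-\gamma U_l''(\gamma)/U_l'(\gamma)$ is at least 1. Examples are the $\alpha$-fair functions, $\alpha\ge1$, of either $\gamma_l$ or the Shannon rate $\log(1+\gamma_l)$. Different users may have different utilities.

An iteration is *totally asynchronous* if users update at arbitrary times using possibly outdated values, every user updates infinitely often, and values from any given time are eventually no longer used.

## III. Utility Maximization as a Fixed Point

The constraints in [7] are the power budgets $\mathbf w_l^\top\mathbf p\le\bar p_l$ and the temperature limits $q_l\le\bar q_l$, where $\bar q_l>n_l$. Both kinds are linear in $\mathbf p$, so the problem is

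$$\text{maximize } U(\mathsf{SINR}(\mathbf p))\quad\text{subject to } \mathbf A\mathbf p\le\mathbf 1,\ \mathbf p>\mathbf 0, \tag{3}$$

where $\mathbf A\ge\mathbf 0$ is assumed to have no zero row or column. We first study the priced problem

$$\text{maximize } U(\mathsf{SINR}(\mathbf p))-\mathbf c^\top\mathbf p\quad\text{over }\mathbf p>\mathbf 0. \tag{4}$$

It has the same solution as (3) when $\mathbf c=\mathbf A^\top\boldsymbol\lambda^\star$ for optimal multipliers $\boldsymbol\lambda^\star$. The price $\mathbf c$ serves as the noise of the dual network.

Define the *SINR demand* of user $l$ by

$$D_l(\tau)=\arg\max_{\gamma>0}\,\{U_l(\gamma)-\tau\gamma\},\qquad\tau>0. \tag{5}$$

For differentiable utilities, $D_l$ is the inverse of $U_l'$.

*Lemma 1:* Under Assumption 1, $D_l$ is well defined and nonincreasing, and $\tau D_l(\tau)$ is nondecreasing.

Given $(\mathbf p,\mathbf s)$, compute $\mathbf q$ and $\mathbf r$ from (1) and (2), and set

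$$\gamma_l=D_l(q_lr_l),\qquad p_l^+=\gamma_lq_l,\qquad s_l^+=\gamma_lr_l. \tag{6}$$

In the coordinates $\mathbf z=(\mathbf p,\mathbf 1/\mathbf s)$, we write this update as $\mathbf z^+=\mathbf I(\mathbf z)$.

*Theorem 1:* Let Assumption 1 hold.

a) For $\mathbf c\ge\mathbf 0$, the map $\mathbf I$ is positive and monotone on the open positive orthant, and $\mathbf I(b\mathbf z)\le b\,\mathbf I(\mathbf z)$ for $b>1$. If $\mathbf c>\mathbf 0$, this inequality is strict, so $\mathbf I$ is a standard interference function.

b) A vector $\mathbf p^\star$ solves (4) if and only if $(\mathbf p^\star,\mathbf s^\star)$ is a fixed point of (6) for some $\mathbf s^\star>\mathbf 0$. A solution exists if $\mathbf c>\mathbf 0$.

Conversely, suppose only that each $U_l'$ is continuous and decreases strictly from $\infty$ to $0$. If $\mathbf I$ is monotone for every network and price, then Assumption 1 holds.

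*Remark 1:* For smooth utilities, $s_l^+=\gamma_lU_l'(\gamma_l)/q_l$ is the interference price of [17], evaluated at the target SINR instead of the current one. At a fixed current power, that price increases with $q_l$ when $\rho_l>2$. At the target SINR it never does, by Lemma 1.

## IV. Tuning-Free Algorithms

### A. Priced Power

*Algorithm 1 (Primal and Dual Power Control):* Start from any $\mathbf p(0),\mathbf s(0)>\mathbf 0$. In round $k$, each user $l$ does the following.

1) Measure $q_l(k)$ and $r_l(k)$.
2) Set the target $\gamma_l(k)=D_l\big(q_l(k)r_l(k)\big)$.
3) Set $p_l(k+1)=\gamma_l(k)q_l(k)$ and $s_l(k+1)=\gamma_l(k)r_l(k)$.

Stars denote values at a fixed point. We measure relative error by

$$\psi(y)=\max\{y,1/y\}-1,$$

and put $\mathbf e^p=\psi(\mathbf p/\mathbf p^\star)$, $\mathbf e^s=\psi(\mathbf s/\mathbf s^\star)$ and $\mathbf e=(\mathbf e^p,\mathbf e^s)$. With the weights $\pi_l=p_l^\star r_l^\star=s_l^\star q_l^\star$, let

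$$\|\mathbf v\|_\pi^2=\sum_l\pi_lv_l^2,\qquad\|\mathbf e\|_\pi^2=\|\mathbf e^p\|_\pi^2+\|\mathbf e^s\|_\pi^2 .$$

Finally, let

$$\kappa_P=\max_l\frac{q_l^\star}{n_l},\qquad\kappa_D=\max_l\frac{r_l^\star}{c_l},\qquad\theta_P=1-\frac1{\kappa_P},\qquad\theta_D=1-\frac1{\kappa_D}, \tag{7}$$

where $\kappa_D=\infty$ if some $c_l=0$. All the results remain true if $\kappa_P$ and $\kappa_D$ are replaced by upper bounds.

*Theorem 2:* Let Assumption 1 hold, let $\mathbf c\ge\mathbf 0$, and suppose that (4) has a solution. Then the fixed point is unique, and Algorithm 1 has the following properties.

a) From every starting point and in every round,

$$\|\mathbf e(k+1)\|_\pi\le\sqrt{\theta_P\theta_D}\;\|\mathbf e(k)\|_\pi, \tag{8}$$

$$\|\mathbf e(k+1)\|_\infty\le\max\{\theta_P,\theta_D\}\,\|\mathbf e(k)\|_\infty. \tag{9}$$

b) Let $\mathbf c>\mathbf 0$ and $\kappa=\max\{\kappa_P,\kappa_D\}$. Use the *cold start*, in which $(\mathbf p(0),\mathbf s(0))$ is given by (6) with $\mathbf q=\mathbf n$ and $\mathbf r=\mathbf c$. Then

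$$\|\mathbf e(k)\|_\infty\le(\kappa-1)(1-1/\kappa)^k. \tag{10}$$

c) Every totally asynchronous execution converges to $(\mathbf p^\star,\mathbf s^\star)$.

*Remark 2:* Since $\theta_D\le1$, the primal temperature alone controls (8). If every optimal temperature is within 6 dB of the noise floor, each round multiplies $\|\mathbf e\|_\pi$ by at most $0.87$, whatever the utilities and the size of the network. The users do not need to know $\kappa_P$ or $\kappa_D$.

The theorem also gives information about the optimum itself. We measure distance in the undirected graph that joins interfering users. The *data* of user $l$ are $U_l$, $n_l$, $c_l$ and the $l$th row and column of $\mathbf F$.

*Corollary 1:* Let Assumption 1 hold and let all prices be positive.

a) Fix $\mathbf F$ and $U$. If $\mathbf n'\le b\mathbf n$ and $\mathbf c'\ge\mathbf c/b$ for some $b>0$, then the corresponding optima satisfy $\mathbf p'\le b\mathbf p^\star$ and $\mathbf s'\ge\mathbf s^\star/b$.

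b) Suppose that two networks have $\kappa_P,\kappa_D\le\kappa$ and the same data within distance $k$ of user $l$. Then the optimal powers of user $l$ in the two networks differ by a factor of at most $\big(1+(\kappa-1)(1-1/\kappa)^k\big)^2$.

In particular, raising the price of one user never raises the optimal power of another. The effect of an arrival or departure decays exponentially with distance.

### B. One Budget or Individual Power Limits

Consider a single constraint $\mathbf a^\top\mathbf p\le1$ with $\mathbf a>\mathbf 0$. It may be a downlink budget or the temperature limit of an external primary receiver. Every fixed point of (6) satisfies $\mathbf n^\top\mathbf s=\mathbf c^\top\mathbf p$. The choice $\mathbf c=(\mathbf n^\top\mathbf s)\mathbf a$ therefore enforces the constraint at a fixed point, and no separate multiplier update is needed.

*Algorithm 2 (Constrained Primal and Dual Power Control):*

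- *Budget form.* Run Algorithm 1 with $\mathbf r=\mathbf F^\top\mathbf s+(\mathbf n^\top\mathbf s)\mathbf a$. This needs one network-wide sum, which may be outdated.
- *Individual form,* for the constraints $\mathbf p\le\bar{\mathbf p}$. Use $\mathbf r=\mathbf F^\top\mathbf s$ and

$$\gamma_l=\min\{D_l(q_lr_l),\ \bar p_l/q_l\},\qquad p_l^+=\gamma_lq_l,\qquad s_l^+=\gamma_lU_l'(\gamma_l)/q_l. \tag{11}$$

*Theorem 3:* Let Assumption 1 hold, let $\mathbf p^\star$ solve the respective case of (3), and start from any positive point.

a) In the budget form, $\mathbf p(k)\to\mathbf p^\star$ in every totally asynchronous execution.

b) Suppose that each $U_l$ is twice continuously differentiable with $1\le\rho_l\le\alpha$. In the individual form, suppose also that $\alpha\le3$. Then both forms converge totally asynchronously. In each synchronous round, $E=\max\{\|\mathbf e^p\|_\infty,\|\mathbf e^s\|_\infty/\sqrt{\theta_P}\}$ satisfies

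$$E(k+1)\le\Big(1-\frac1{2\alpha\kappa_P}\Big)E(k). \tag{12}$$

Example 2 in Section V shows that the number 3 cannot be increased for the update (11).

### C. Arbitrary Power and Interference Temperature Constraints

Several constraints of (3) may be tight at once, and then the dual noise must combine several rows of $\mathbf A$. We find the combination by a multiplicative update of the kind used for log-optimal portfolios [18]. Our analysis follows the relative entropy method of [19].

*Algorithm 3 (Utility Maximization):* Start from any $\boldsymbol\lambda(1)>\mathbf 0$. In stage $t=1,2,\dots$, do the following.

1) Run Algorithm 1 from the cold start with $\mathbf c=\mathbf A^\top\boldsymbol\lambda(t)$ until
$$|\mathbf q(k+1)-\mathbf q(k)|\le2^{-t}\mathbf n,\qquad|\mathbf r(k+1)-\mathbf r(k)|\le2^{-t}\mathbf c. \tag{13}$$
Let $\hat{\mathbf p}(t)=\mathbf p(k+1)$.
2) Each constraint multiplies its price by its measured load:
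$$\boldsymbol\lambda(t+1)=\boldsymbol\lambda(t)\circ\mathbf A\hat{\mathbf p}(t).$$

*Theorem 4:* Under Assumption 1, every stage terminates and $\hat{\mathbf p}(t)$ converges to the solution $\mathbf p^\star$ of (3).

Suppose further that the utilities are twice continuously differentiable, and that the tight constraints are linearly independent and have positive multipliers. Then $\hat{\mathbf p}(t)$ converges geometrically, and relative error $\epsilon$ is reached after $O(\log^2(1/\epsilon))$ rounds in total, with an instance-dependent constant. The condition on the tight constraints holds for Lebesgue almost all constraint levels.

*Remark 3:* The only network-wide information in Algorithm 3 is the bit that reports whether (13) holds. Before convergence, its iterates and those of the budget form of Algorithm 2 may violate the constraints.

### D. Lower Bounds

Call an algorithm *local* if each user starts with its own data and, in each round, exchanges messages of unlimited size with its neighbors. Algorithm 1 is local. The next result shows that its worst-case rate cannot be improved, and that forward measurements cannot replace the dual network.

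*Theorem 5:*

a) Fix $\kappa>1$ and $k\ge0$. For every deterministic local algorithm, there is an instance of (4) satisfying Assumption 1, with $\kappa_P,\kappa_D\le\kappa$, on which some user's power after $k$ rounds has relative error at least $\frac14(1-1/\kappa)^{k+2}$.

b) Let $U_l=\log$, $\mathbf n=\mathbf 1$ and $F_{lj}=1/20$ for $l\ne j$. Let the only constraint be $\mathbf a^\top\mathbf p\le1$, with unknown gains $\mathbf a\in[\frac12,\frac32]^L$. A deterministic centralized algorithm that chooses power vectors adaptively, and observes only $\mathbf q$ and $\mathbf a^\top\mathbf p$, needs at least $L$ measurements to guarantee relative error at most $1/2$ for every user. Algorithm 2, started from $\mathbf p=\mathbf 1/L$ and $\mathbf s=\mathbf 1$, reaches error $\epsilon$ in $O(\log(1/\epsilon))$ rounds, uniformly in $L$.

## V. Examples

*Example 1 ($\alpha$-fairness):* If $U_l'(\gamma)=\omega_l\gamma^{-\alpha}$ with $\alpha\ge1$, then (6) reads

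$$p_l^+=\omega_l^{1/\alpha}q_l^{1-1/\alpha}r_l^{-1/\alpha},\qquad s_l^+=\omega_l^{1/\alpha}r_l^{1-1/\alpha}q_l^{-1/\alpha}. \tag{14}$$

For $\alpha=1$ this is a form of Sinkhorn scaling, whose contraction properties are classical [20]. As $\alpha\to\infty$ it becomes the Foschini-Miljanic update in each network.

Under one budget, the dependence on $\alpha$ in (12) can be removed for this family. Rescale $\mathbf p$ in every round so that $\mathbf a^\top\mathbf p=1$. Then $\mathbf q=\mathbf B\mathbf p$ and $\mathbf r=\mathbf B^\top\mathbf s$, where $\mathbf B=\mathbf F+\mathbf n\mathbf a^\top$. The numbers $B_{lj}/(n_la_j)$ lie in $[1,\bar\kappa]$, where $\bar\kappa=1+\max_{l,j}F_{lj}/(n_la_j)$.

By Birkhoff's theorem [21], both $\mathbf B$ and $\mathbf B^\top$ contract Hilbert's projective metric by $(\bar\kappa-1)/(\bar\kappa+1)$. In each formula of (14), the absolute exponents of $q_l$ and $r_l$ sum to one. Hence the larger of the two projective distances to $\mathbf p^\star$ and $\mathbf s^\star$ contracts by this factor for every $\alpha\ge1$. The limit $\alpha=\infty$ is the unweighted max-min algorithm of [7] for this budget.

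*Example 2 (the threshold 3):* Let $\alpha>3$ and $1/(\alpha-2)<w<1$. Take two users with $F_{12}=F_{21}=1$, $\mathbf n=(1-w,1)$, $\bar{\mathbf p}=(1,1)$, $U_1=\gamma^{1-\alpha}/(1-\alpha)$ and $U_2=w\log\gamma$.

The point $\mathbf p=(1,w)$, $\mathbf s=(1,w/2)$ satisfies the optimality conditions and is fixed by (11). Near it, only user 1 is at its limit, so

$$s_1(k+1)=(p_2(k)+1-w)^{\alpha-2},\qquad p_2(k+2)=w/s_1(k+1).$$

At the optimum, the derivative of $p_2(k+2)$ with respect to $p_2(k)$ is $-(\alpha-2)w<-1$. The optimum is therefore unstable under (11).

## VI. Conclusion

For separable utilities concave in log-SINR, network duality places priced utility maximization inside the theory of standard interference functions. The optimum can be reached asynchronously and without tuning, with the same worst-case contraction factor as for fixed SINR targets. One budget, or individual limits with risk aversion at most 3, can be handled on the same time scale. General constraints are handled by a tuning-free outer loop. Our results do not cover nonseparable utilities or the sum rate, and our round bound for general constraints is not uniform over instances.

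## Appendix

Let $\mathbf x=\log\mathbf p$ and $\Phi(\mathbf x)=\sum_lu_l(x_l-\log q_l)$. Each $\log q_l$ is convex in $\mathbf x$. Since $n_l>0$, its Hessian is positive definite on the coordinates $j$ with $F_{lj}>0$. Every $j$ occurs for some $l$, and each $u_l$ is concave and strictly increasing, so $\Phi$ is strictly concave.

The feasible set of (3) is bounded, and on it $\Phi\to-\infty$ when some $p_l\to0$. Hence (3) has a unique solution. Multipliers exist by Slater's condition. They are not all zero, because scaling $\mathbf p$ up increases $\Phi$.

### A. Proof of Lemma 1

The function $u_l(y)-\tau e^y$ is strictly concave and tends to $-\infty$ as $y\to\pm\infty$. So $D_l(\tau)$ is the unique $\gamma$ with

$$\tau\gamma\in\partial u_l(\log\gamma), \tag{15}$$

where $\partial u_l$ is the superdifferential. Let $\tau<\tau'$, with demands $\gamma$ and $\gamma'$. If $\gamma'>\gamma$, concavity gives $\tau'\gamma'\le\tau\gamma$, which is impossible. Hence $\gamma'\le\gamma$. The inequality $\tau'\gamma'\ge\tau\gamma$ is clear if $\gamma'=\gamma$, and follows from concavity if $\gamma'<\gamma$. ∎

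### B. Proof of Theorem 1

*Part a).* Drop the index $l$, and put $v=1/r$ and $\tau=q/v$. Then

$$p^+=qD(\tau)=v\,\tau D(\tau),\qquad\frac1{s^+}=\frac v{D(\tau)}=\frac q{\tau D(\tau)}. \tag{16}$$

By Lemma 1, both quantities are nondecreasing in $q$ and in $v$. They are also positive and homogeneous of degree one in $(q,v)$.

In turn, $q$ and $v$ are nondecreasing in $\mathbf z$. Replacing $\mathbf z$ by $b\mathbf z$ multiplies $q$ by less than $b$. It multiplies $v$ by at most $b$, and by less than $b$ if $\mathbf c>\mathbf 0$. This proves a).

*Part b).* Let $\boldsymbol\gamma=\mathsf{SINR}(\mathbf p)$, and let $\mathbf J$ be the Jacobian of $\mathbf x\mapsto\mathbf x-\log\mathbf q$. The derivative of the concave function $\Phi-\mathbf c^\top e^{\mathbf x}$ in a direction $\mathbf d$ is

$$\min_{\boldsymbol\pi}\ (\mathbf J^\top\boldsymbol\pi-\mathbf c\circ\mathbf p)^\top\mathbf d,$$

where $\boldsymbol\pi$ ranges over the compact convex set $\prod_l\partial u_l(\log\gamma_l)$ of positive vectors. By separation, $\mathbf p$ is optimal if and only if some such $\boldsymbol\pi$ satisfies

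$$\pi_j=p_j\Big(\sum_lF_{lj}\frac{\pi_l}{q_l}+c_j\Big)\quad\text{for all }j. \tag{17}$$

Given (17), put $\mathbf s=\boldsymbol\pi/\mathbf q$. Then $\boldsymbol\pi=\mathbf p\circ\mathbf r$, so $\mathbf s=\boldsymbol\gamma\circ\mathbf r$ and $\gamma_lq_lr_l=\pi_l$. By (15), $(\mathbf p,\mathbf s)$ is a fixed point. Conversely, at a fixed point the vector

$$\boldsymbol\pi=\boldsymbol\gamma\circ\mathbf q\circ\mathbf r=\mathbf p\circ\mathbf r=\mathbf s\circ\mathbf q$$

is a supergradient by (15), and it satisfies (17).

For existence, choose $b_l\in\partial u_l(0)$, so that $b_l>0$. Since $q_l\ge n_l$, the objective is at most a constant plus $\sum_l(b_lx_l-c_le^{x_l})$. If $\mathbf c>\mathbf 0$, this tends to $-\infty$ as $\|\mathbf x\|\to\infty$.

*Converse.* Take a network with positive cross gains and with $n_l$ and $c_l$ arbitrarily small. Monotonicity of $p_l^+$ in the other powers shows that $qD_l(qr)$ is nondecreasing in $q$ for all $q,r>0$. So $\tau D_l(\tau)$ is nondecreasing. Substituting $\tau=U_l'(\gamma)$ shows that $\gamma U_l'(\gamma)=u_l'(\log\gamma)$ is nonincreasing. ∎

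### C. Proof of Theorem 2

Fix a fixed point, which exists by Theorem 1. The proof uses two convexity properties of $\psi$. It is convex in $y$, being the maximum of $y-1$ and $1/y-1$. It is also convex and even in $\log y$, since $\psi(y)=e^{|\log y|}-1$. Put $\mathbf e^q=\psi(\mathbf q/\mathbf q^\star)$ and $\mathbf e^r=\psi(\mathbf r/\mathbf r^\star)$.

*The channel.* Define

$$M_{lj}=F_{lj}p_j^\star/q_l^\star,\qquad N_{jl}=F_{lj}s_l^\star/r_j^\star.$$

The row sums of $\mathbf M$ are at most $\theta_P$, and those of $\mathbf N$ are at most $\theta_D$. Moreover,

$$\pi_lM_{lj}=s_l^\star F_{lj}p_j^\star=\pi_jN_{jl}. \tag{18}$$

The ratio

$$\frac{q_l}{q_l^\star}=\frac{n_l}{q_l^\star}+\sum_jM_{lj}\frac{p_j}{p_j^\star}$$

is a convex combination of $1$ and the ratios $p_j/p_j^\star$. The same holds in the dual network. Since $\psi$ is convex and $\psi(1)=0$,

$$\mathbf e^q\le\mathbf M\mathbf e^p,\qquad\mathbf e^r\le\mathbf N\mathbf e^s. \tag{19}$$

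By the Cauchy-Schwarz inequality and (18),

$$\|\mathbf M\mathbf v\|_\pi^2\le\theta_P\sum_{l,j}\pi_lM_{lj}v_j^2=\theta_P\sum_j\pi_jv_j^2\sum_lN_{jl}\le\theta_P\theta_D\|\mathbf v\|_\pi^2. \tag{20}$$

By symmetry, $\mathbf N$ satisfies the same bound.

*The users.* Let $\xi=\log(q_l/q_l^\star)$ and $\eta=\log(r_l/r_l^\star)$. Lemma 1 gives $\log(\gamma_l/\gamma_l^\star)=-\beta(\xi+\eta)$ for some $\beta\in[0,1]$, which may depend on the user and the round. Therefore

$$\log\frac{p_l^+}{p_l^\star}=(1-\beta)\xi-\beta\eta,\qquad\log\frac{s_l^+}{s_l^\star}=(1-\beta)\eta-\beta\xi.$$

The second convexity property now yields

$$(e_l^p)^+\le(1-\beta)e_l^q+\beta e_l^r,\qquad(e_l^s)^+\le\beta e_l^q+(1-\beta)e_l^r. \tag{21}$$

This doubly stochastic mixing increases neither the maximum nor the sum of squares of the pair $(e_l^q,e_l^r)$.

*Parts a) and b).* Combining (19)–(21) gives (8) and (9). Since $\theta_P\theta_D<1$, the fixed point is unique. At the cold start, $\mathbf n/\mathbf q^\star$ and $\mathbf c/\mathbf r^\star$ have entries in $[1/\kappa,1]$. Thus (21) gives $\|\mathbf e(0)\|_\infty\le\kappa-1$, and (10) follows.

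*Part c).* We use the nested box argument of [2], [22]. Suppose that $X_0\supseteq X_1\supseteq\cdots$ are products of intervals, that $X_0$ contains the starting point, and that the update maps $X_m$ into $X_{m+1}$. Then every totally asynchronous execution eventually stays in each $X_m$. Indeed, once all values in use lie in $X_m$, each coordinate enters its interval of $X_{m+1}$ at its next update and stays there. Older values are eventually no longer used, which completes the induction.

Choose $b>1$ with $\mathbf z^\star/b\le\mathbf z(0)\le b\mathbf z^\star$. By Theorem 1a), $\mathbf I^m(\mathbf z^\star/b)$ increases with $m$ and $\mathbf I^m(b\mathbf z^\star)$ decreases. The boxes with these endpoints have the required properties. By (8), they shrink to $\mathbf z^\star$. ∎

### D. Proof of Corollary 1

For a), evaluate the update $\mathbf I'$ of the primed network at $b\mathbf z^\star$. Its temperatures satisfy $\mathbf q\le b\mathbf q^\star$ and $\mathbf r\ge\mathbf r^\star/b$. By (16), $\mathbf I'(b\mathbf z^\star)\le b\mathbf z^\star$. All iterates from $b\mathbf z^\star$ therefore stay below it, and so does their limit $\mathbf z'$.

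For b), the iterate $p_l(k)$ from the cold start depends only on data within distance $k$ of user $l$. It is thus the same in both networks, and (10) applies to each. ∎

### E. Proof of Theorem 3

*Part a).* Let $\lambda^\star>0$ be a multiplier, so that $\mathbf a^\top\mathbf p^\star=1$. Let $(\mathbf p^\star,\mathbf s^\star)$ be the fixed point of (6) for $\mathbf c=\lambda^\star\mathbf a$. Summing the entries of $\mathbf s^\star\circ\mathbf q^\star=\mathbf p^\star\circ\mathbf r^\star$ gives $\mathbf n^\top\mathbf s^\star=\mathbf c^\top\mathbf p^\star=\lambda^\star$. So this point is also fixed by the budget form.

Inequalities (19) and (21) hold with $\mathbf N$ replaced by

$$\tilde N_{jl}=(F_{lj}+n_la_j)s_l^\star/r_j^\star.$$

The rows of $\tilde{\mathbf N}$ sum to one, and $\sum_j\pi_j\tilde N_{jl}=s_l^\star q_l^\star=\pi_l$. Hence $\|\tilde{\mathbf N}\mathbf v\|_\pi\le\|\mathbf v\|_\pi$. Using (20) for $\mathbf M$, we obtain

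$$\|\mathbf e(k+1)\|_\pi^2\le\|\mathbf e(k)\|_\pi^2-(1-\theta_P)\|\mathbf e^p(k)\|_\pi^2.$$

Thus $\mathbf p(k)\to\mathbf p^\star$ in every synchronous execution.

The proof of Theorem 1a) shows that the budget form is monotone and satisfies $\mathbf I(b\mathbf z)\le b\,\mathbf I(\mathbf z)$ for $b>1$. The boxes of Appendix C are therefore again nested. Their $\mathbf p$-intervals shrink to $\mathbf p^\star$, which proves a).

*Part b).* In the individual form, put $s_l^\star=\gamma_l^\star U_l'(\gamma_l^\star)/q_l^\star$. The optimality conditions are $U_l'(\gamma_l^\star)\ge q_l^\star r_l^\star$, with equality if $p_l^\star<\bar p_l$. They say that $(\mathbf p^\star,\mathbf s^\star)$ is fixed by (11).

We claim that in both forms, for some $\delta\in[1/\alpha,1]$ depending on the user and the round,

$$(e_l^p)^+\le\max\{e_l^q,e_l^r\},\qquad(e_l^s)^+\le\delta e_l^q+(1-\delta)e_l^r. \tag{22}$$

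Regard $\log p_l^+$ and $\log s_l^+$ as functions of $(\log q_l,\log r_l)$. There are two cases.

- Where no individual limit is active, their gradients are $(1-\beta,-\beta)$ and $(-\beta,1-\beta)$, with $\beta=1/\rho_l\in[1/\alpha,1]$.
- Where the limit is active, their gradients are $(0,0)$ and $(\rho_l-2,0)$, and $|\rho_l-2|\le1$.

By (11), $\log\gamma_l$ is the minimum of two continuously differentiable functions. We may therefore integrate these derivatives along the segment from $(\log q_l^\star,\log r_l^\star)$. With $\xi$ and $\eta$ as in Appendix C, this gives

$$|\log(p_l^+/p_l^\star)|\le\max\{|\xi|,|\eta|\},\qquad|\log(s_l^+/s_l^\star)|\le\delta|\xi|+(1-\delta)|\eta|.$$

Convexity of the exponential proves (22).

Let $w=\sqrt{\theta_P}\le1-1/(2\kappa_P)$. In both forms, the argument for (19) gives $e_l^q\le w^2E$ and $e_l^r\le wE$. By (22),

$$(e_l^p)^+\le wE,\qquad\frac{(e_l^s)^+}w\le\big(1-\delta(1-w)\big)E\le\Big(1-\frac1{2\alpha\kappa_P}\Big)E.$$

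This proves (12). The sublevel sets of $E$ are products of intervals, so asynchronous convergence follows as in Appendix C. ∎

### F. Proof of Theorem 4

Below, $C$ denotes positive constants that may depend on the instance and on $\boldsymbol\lambda(1)$, but not on $t$. Write $|\boldsymbol\lambda|=\sum_i\lambda_i$. Let $\mathbf p^t$ be the exact solution of (4) for $\mathbf c=\mathbf A^\top\boldsymbol\lambda(t)>\mathbf 0$.

*Accuracy of a stage.* Each stage terminates by Theorem 2. Its last iterate is an exact fixed point of (6) for the modified data

$$\mathbf n'=\mathbf n+\mathbf q(k)-\mathbf q(k+1),\qquad\mathbf c'=\mathbf c+\mathbf r(k)-\mathbf r(k+1).$$

By (13), Corollary 1a) applies in both directions with $b=1/(1-2^{-t})$. Hence

$$\|\log\hat{\mathbf p}(t)-\log\mathbf p^t\|_\infty\le\delta_t:=2^{1-t}. \tag{23}$$

*Convergence.* Let $U^\star$ be the optimal value of (3), let $\boldsymbol\lambda^\star$ be a multiplier vector, and let $\mathbf x^\star=\log\mathbf p^\star$. Define

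$$g(\boldsymbol\lambda)=\sup_{\mathbf x}\{\Phi(\mathbf x)-\boldsymbol\lambda^\top(\mathbf Ae^{\mathbf x}-\mathbf 1)\}-U^\star,$$

$$h(\mathbf x)=U^\star-\Phi(\mathbf x)+\boldsymbol\lambda^{\star\top}\log(\mathbf Ae^{\mathbf x}).$$

Weak duality gives $g\ge0$. By complementary slackness, $h(\mathbf x^\star)=0$. For the same reason, the last term of $h$ has the same gradient at $\mathbf x^\star$ as $\boldsymbol\lambda^{\star\top}\mathbf Ae^{\mathbf x}$. Thus the strictly convex function $h$ attains its minimum $0$ at $\mathbf x^\star$.

Put $g_t=g(\boldsymbol\lambda(t))$, $h_t=h(\log\mathbf p^t)$ and, with $0\log0=0$,

$$K_t=\sum_i\Big(\lambda_i^\star\log\frac{\lambda_i^\star}{\lambda_i(t)}-\lambda_i^\star+\lambda_i(t)\Big)\ge0.$$

The definitions give

$$K_{t+1}-K_t=\boldsymbol\lambda(t)^\top(\mathbf A\hat{\mathbf p}(t)-\mathbf 1)-\boldsymbol\lambda^{\star\top}\log(\mathbf A\hat{\mathbf p}(t)).$$

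With $\mathbf p^t$ in place of $\hat{\mathbf p}(t)$, the right side equals $-g_t-h_t$. By (23),

$$K_{t+1}\le K_t-g_t-h_t+\delta_t\big(|\boldsymbol\lambda^\star|+|\boldsymbol\lambda(t+1)|\big).$$

The inequality $\log y\le y/2$ gives $|\boldsymbol\lambda(t)|\le2K_t+2|\boldsymbol\lambda^\star|$. Therefore $(1-2\delta_t)K_{t+1}\le K_t+3\delta_t|\boldsymbol\lambda^\star|$. Since $\sum_t\delta_t<\infty$, both $K_t$ and $\boldsymbol\lambda(t)$ are bounded, and

$$K_{t+1}\le K_t-g_t-h_t+C2^{-t}. \tag{24}$$

It follows that $h_t\to0$. Hence $\mathbf p^t\to\mathbf p^\star$, and $\hat{\mathbf p}(t)\to\mathbf p^\star$ by (23).

*Geometric rate.* Assume now the additional hypotheses. For bounded $\boldsymbol\lambda\ge\mathbf 0$ and $\|\mathbf d\|\le1$, Taylor's theorem at $\mathbf x^\star$ gives

$$g(\boldsymbol\lambda)\ge\boldsymbol\lambda^\top(\mathbf 1-\mathbf A\mathbf p^\star)+\mathbf d^\top\mathbf y-C\|\mathbf d\|^2,\qquad\mathbf y=\mathbf p^\star\circ\mathbf A^\top(\boldsymbol\lambda^\star-\boldsymbol\lambda).$$

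Take $\mathbf d$ to be a small fixed multiple of $\mathbf y$. Let $\sigma$ be the sum of $\lambda_i$ over the slack constraints. We obtain

$$\sigma+\|\mathbf A^\top(\boldsymbol\lambda-\boldsymbol\lambda^\star)\|^2\le Cg(\boldsymbol\lambda).$$

Since $\sigma$ is bounded and the tight rows are linearly independent, it follows that $\sum_{i\text{ tight}}(\lambda_i-\lambda_i^\star)^2\le Cg(\boldsymbol\lambda)$.

For tight $i$ we have $\lambda_i^\star>0$, so the bound on $K_t$ keeps $\lambda_i(t)$ in a compact subset of $(0,\infty)$. There the $i$th term of $K_t$ is at most $C(\lambda_i(t)-\lambda_i^\star)^2$. The slack terms of $K_t$ sum to $\sigma$. Hence $K_t\le Cg_t$.

By (24), $K_t$ now decays geometrically, and so does $h_t$. The Hessian of $h$ at $\mathbf x^\star$ dominates $\sum_lu_l'\,\nabla^2\log q_l$, which is positive definite. So $\mathbf p^t$ and $\hat{\mathbf p}(t)$ converge geometrically.

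*Number of rounds.* Since $\mathbf p^t\to\mathbf p^\star$, the values of $\kappa_P$ and $\mathbf r$ at the stage optima are bounded. Their weights $\pi_l$ lie in a compact subset of $(0,\infty)$. The loads $\mathbf A\hat{\mathbf p}(t)$ are bounded away from zero, so the prices in stage $t$ are at least $e^{-Ct}$. Thus $\kappa\le e^{Ct}$ in that stage.

By (8) and the bound at the cold start, the largest relative error after $k$ rounds of stage $t$ is at most $e^{Ct-k/C}$. By (19), the test (13) holds once two consecutive iterates have error at most $2^{-t-1}/\kappa$. This takes $O(t)$ rounds. Summing over $O(\log(1/\epsilon))$ stages gives the stated bound.

*Almost all levels.* Write the constraints without normalization as $\hat{\mathbf A}\mathbf p\le\mathbf b$. A linearly dependent set of rows can be tight only if $\mathbf b$ lies in a fixed hyperplane, and there are finitely many such sets.

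If constraint $i$ is tight with a zero multiplier, then $\mathbf p^\star$ is also the unique optimum with that constraint deleted. That optimum does not depend on $b_i$. So, for fixed other levels, this happens for at most one value of $b_i$. By Fubini's theorem, the exceptional levels have measure zero. ∎

### G. Proof of Theorem 5

*Part a).* Let $\theta=1-1/\kappa$ and $L=2k+4$. Take $\mathbf n=\mathbf c=(1-\theta)\mathbf 1$ and $u_l(y)=\min\{y,(1-\theta)^2y\}$. By (15), $D_l(\tau)=1$ for $(1-\theta)^2\le\tau\le1$.

The first network is the directed cycle with $F_{l,l+1}=\theta$, indices taken modulo $L$. The second differs only in that $F_{k+2,k+3}=\theta/2$. In both, the solutions of $\mathbf p=\mathbf F\mathbf p+\mathbf n$ and $\mathbf s=\mathbf F^\top\mathbf s+\mathbf c$ have entries in $[1-\theta,1]$. They are therefore fixed points of (6), and $\kappa_P,\kappa_D\le\kappa$.

In the first network, $p_1^\star=1$. In the second, $1-p_{k+2}^\star\ge\theta/2$ and $1-p_l^\star=\theta(1-p_{l+1}^\star)$ for $l\le k+1$. Hence $p_1^\star\le1-\theta^{k+2}/2$.

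Users $k+2$ and $k+3$ are at distance more than $k$ from user 1, so user 1 outputs the same power in both networks. In one of them, its relative error is at least

$$(1-\theta^{k+2}/2)^{-1/2}-1\ge\theta^{k+2}/4.$$

*Part b).* Here $D_l(\tau)=1/\tau$, so $p_j^\star=1/r_j^\star$ and $s_l^\star=1/q_l^\star$. Feasibility gives $\sum_jp_j^\star\le2$, and hence $1\le q_l^\star\le1.1$. Thus $\lambda^\star=\sum_ls_l^\star$ lies in $[L/1.1,L]$, and

$$\lambda^\star a_j\le r_j^\star\le\lambda^\star(a_j+1/20)\le1.1\,\lambda^\star a_j.$$

Consequently,

$$1/1.1\le La_jp_j^\star\le1.1. \tag{25}$$

Run the algorithm on $\mathbf a=\mathbf 1$. If it uses fewer than $L$ power vectors, choose $\mathbf v$ orthogonal to all of them with $\|\mathbf v\|_\infty=1$. The gains $\mathbf 1+\mathbf v/2$ and $\mathbf 1-\mathbf v/2$ produce the same observations as $\mathbf 1$, and hence the same output. At an index with $|v_j|=1$, (25) shows that their optimal powers differ by a factor of at least $3/1.21>(3/2)^2$. So the relative error exceeds $1/2$ for one of them.

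For Algorithm 2, apply (12) with $\alpha=1$ and the upper bound $\kappa_P=1.1$. By (25) and the bounds on $q_l^\star$, the initial error $E(0)$ is at most an absolute constant. ∎
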